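# The Value of Synergy in Long Markovian Lines with Specialist Servers and Impatient Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much throughput a long tandem line can retain when its customers are impatient. The line has $N$ stations, exponential service requirements, and finite buffers. Any customer past the first station who is not being processed abandons at a fixed rate $\theta>0$. Each task can be performed by only one specialist, who works at rate $\mu$ alone and at rate $\gamma\mu$ with help. Keeping all servers in one team gives throughput $\gamma\mu/N$. We show that, as $N\to\infty$, the optimal throughput is asymptotic to $\mu/\sqrt{\pi N}$ when $\gamma=1$, and to $\gamma\mu\ln\gamma/\ln N$ for every fixed $\gamma>1$. In the latter case, the minimal mean time between departures is $(L+2\sqrt L+O(\ln L))/(\gamma\mu)$, where $L=\log_\gamma N$, and an explicit policy attains both terms. Neither term depends on $\theta$ or on the buffer sizes. An analogous expansion holds for symmetric lines of cross-trained servers with bounded team size. Finally, the order $1/\ln N$ persists for specialists whose rates and synergistic factors vary with the task in fixed compact subsets of $(0,\infty)$ and $(1,\infty)$.

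## 1 Introduction

Servers who work as one team benefit from synergy and keep nobody waiting. Servers who work apart use their special skills, but they create queues from which customers may leave. Chatterjee, Andradóttir, and Ayhan [4] resolve this trade-off for generalist servers, and for Markovian systems with two stations and two servers. Specialization has the most to offer in a long line, but a long line also gives each customer many occasions to abandon. In this paper we ask how much of the benefit of specialization survives in a long line, and whether synergy changes the answer.

More specifically, we consider $N$ stations in tandem with an unlimited supply of work, finite intermediate buffers, and manufacturing blocking. Service requirements are independent and exponential with mean one. Server $i$ works at rate $\mu_{ij}$ at station $j$, and a team of two or more servers works at $\gamma\ge1$ times the sum of its members' rates. Servers move instantaneously and may idle. A customer who has completed station 1 abandons at rate $\theta>0$ whenever it is not being processed. Let $g_N^*$ be the maximal long-run average throughput.

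Our main example has $N$ specialists, with $\mu_{jj}=\mu$ and $\mu_{ij}=0$ for $i\ne j$. For fixed $\gamma>1$, the three ways of using these servers give three different orders of throughput.

| Use of the servers | Best throughput as $N\to\infty$ |
|---|---|
| Always in one team (the expedite policy) | $\gamma\mu/N$ |
| Never collaborating | $\sim\mu/\sqrt{\pi N}$ |
| Collaborating selectively | $\sim\gamma\mu\ln\gamma/\ln N$ |

Thus synergy, which multiplies service rates by at most $\gamma$, multiplies the optimal throughput by a factor of order $\sqrt N/\ln N$. It gives each station a second speed, and two speeds allow customers to be kept apart without being made to wait. We also identify the second-order term, for a general class of lines with two extreme speeds.

Throughput maximization with flexible servers is studied in [2] for additive rates, in [3] for synergistic servers, and in [14] for task-dependent synergy. Abandonments are added to the two-station model in [1], and [4] combines them with synergy. For more than two stations, the results of [4] require generalist servers. Two-station lines with abandonment at the first station are analyzed in heavy traffic in [5].

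The closest work on long lines is that of Momčilović and Squillante [11]. They study uncontrolled lines in which a customer who finds a station busy is lost at once, and they obtain a maximal throughput of order $N^{-1/2}$. Section 4 borrows their connection with coalescing random walks, and extends this law to finite abandonment rates and arbitrary control policies. Optimal control of the number of surviving particles is studied in [13], for Brownian particles absorbed at a fixed barrier. We also use the last-passage description of queues in series [8, 9] and the exclusion process with extended particles [10], whose maximal current is classical. We are not aware of an earlier logarithmic throughput law for lines with abandonments.

The paper is organized as follows. Section 2 states our assumptions. Section 3 determines the optimal throughput when two speeds are available. Section 4 treats systems without synergy, Section 5 treats task-dependent synergy, and Section 6 concludes. Two technical lemmas are proved in the Appendix.

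## 2 Systems with Bounded Team Rates

Each server assignment determines a vector $(r_1,\dots,r_N)$ of station rates. We use the following assumptions, in which $0<a<b$ and the integer $D\ge1$ do not depend on $N$.

**(A1)** Under every assignment, each $r_j$ lies in $\{0\}\cup[a,b]$.

**(A2)** Every vector in $\{0,a,b\}^N$ whose nonzero entries are more than $D$ stations apart is realized by some assignment.

**Example 1 (specialists).** There are $N$ servers, with $\mu_{jj}=\mu$, $\mu_{ij}=0$ for $i\ne j$, and $\gamma>1$. Both assumptions hold with $a=\mu$, $b=\gamma\mu$, and $D=2$, because a neighboring server can act as the helper.

**Example 2 (cross-trained servers in small teams).** There are $N$ servers, with $\mu_{jj}=\mu$, $\mu_{ij}=\nu\in(0,\mu]$ for $i\ne j$, and $\gamma\ge1$. At most $k\ge2$ servers fit at a station. Both assumptions hold with $a=\nu$, $b=\gamma(\mu+(k-1)\nu)$, and $D=2k-2$. To see this, staff station $j$ from a block of $k$ consecutive servers that contains server $j$.

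In the two-station model of [4], any assigned server prevents abandonment, even one whose rate is zero. We instead count a customer who is attended but not processed as waiting. This makes no difference in Example 2. In Example 1 it is essential, since otherwise untrained servers could hold customers indefinitely at no risk.

The *position* of a customer is the first station whose task it has not completed. The customers *in the line* are those with positions in $\{2,\dots,N\}$. A service completion at station 1 is a *release*, and one at station $N$ is a *departure*. We use only two properties of the blocking mechanism:

- At each position, only the oldest customer can be served.
- That customer can be served whenever the next position is empty.

Number the customers in the line from oldest to newest, and write $x_1\ge\dots\ge x_K$ for their positions. Let $d_i=x_{i-1}-x_i$ for $i\ge2$, and let $u_i$ be the rate at which customer $i$ is served.

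After uniformization, this is a Markov decision problem with finitely many states and actions. Hence a stationary deterministic policy is optimal among all nonanticipating policies [12]. To bound $g_N^*$ from above, it suffices to consider a stationary policy in steady state on one recurrent class.

For such a policy, let $\mathcal G$ be the generator, let $\varphi_j$ be the rate of service completions at station $j$, and let $g=\varphi_N$. Let $W_j$ be the number of waiting customers at position $j$, and put $W=\sum_{j=2}^N W_j$. Flow balance gives
$$
\varphi_{j-1}-\varphi_j=\theta\,\mathbb E[W_j],\qquad \theta\,\mathbb E[W]\le\varphi_1\le b. \tag{1}
$$

Throughout, $N$ is sufficiently large. The positive constants $c$ and $C$ may change from line to line. They depend on the fixed parameters, including $\theta$, but not on $N$, the buffer sizes, or the policy.

## 3 Optimal Throughput with Two Speeds

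In this section we let
$$
\rho=b/a,\qquad L=\log_\rho N .
$$
The following heuristic explains the result. If a customer is served at rate $b$ and its follower at rate $a$, then a gap of $d$ stations closes with probability $\rho^{-d}$. Each customer has about $N$ occasions to catch up with its predecessor, so gaps should be at least about $L$. Customers who must stay $L$ stations apart can flow at rate at most $b/(1+\sqrt L)^2$.

### 3.1 A Bound for All Policies

The first lemma shows that no policy can sustain many short gaps.

**Lemma 1.** *Under (A1), for every stationary policy and every integer $0\le k\le L$,*
$$
\mathbb E\big[\#\{i\ge2:d_i\le k\}\big]\le CL\rho^k .
$$

*Proof.* Let $z=\rho e^{1/L}$ and $U=\sum_{i=2}^K z^{-d_i}$. Each term of $U$ is at most one.

A service completion by customer $i$ multiplies term $i$ by $z$ and term $i+1$ by $1/z$. A departure, which occurs at rate at most $b$, also deletes one term. An abandonment deletes at most two terms, and a release cannot decrease $U$. Therefore
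$$
\mathcal GU\ge\sum_{i=2}^K z^{-d_i}\big[u_i(z-1)-u_{i-1}(1-1/z)\big]-b-2\theta W .
$$
We have $u_{i-1}\le b$, and $u_i\ge a$ unless customer $i$ is waiting. Hence
$$
\mathcal GU\ge(1-1/z)(az-b)\,U-(az+2\theta)W-b .
$$
The coefficient of $U$ is at least $(b-a)/L$. Since $\mathbb E[\mathcal GU]=0$, it follows from (1) that $\mathbb E[U]\le CL$. Each gap of length at most $k$ contributes at least $z^{-k}\ge e^{-1}\rho^{-k}$ to $U$, which gives the result. ∎

The next lemma bounds the time needed by a group of customers who keep their distance. Its proof is in the Appendix.

**Lemma 2.** *Let $\ell\ge2$ be an integer, $n=\ell^2$, and $m=(n-1)\ell$. Place independent exponential weights of mean one on $\{1,\dots,n\}\times\{0,\dots,m\}$. Let $G$ be the largest total weight of a path from $(1,0)$ to $(n,m)$ in which each step increases one coordinate by one. Then*
$$
\mathbb E[G]\ge n(\ell+2\sqrt\ell-4).
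$$

**Proposition 3.** *Under (A1), we have $b/g_N^*\ge L+2\sqrt L-C\ln L$.*

*Proof.* Fix a stationary policy. We may assume that $g\ge b/(2L)$, since otherwise there is nothing to prove. Let $\ell=\lfloor L-13\log_\rho L\rfloor$, and define $n$ and $m$ as in Lemma 2.

*Step 1: a stretch of the line with few incidents.* We say that a customer has an *incident* at position $j$ in either of two cases:

- it abandons at position $j$;
- on reaching position $j$, it finds an older customer in the line at a position at most $j+\ell$.

Abandonments and releases each occur at rate at most $b$. Any other incident is a service completion by a customer with $d_i\le\ell+1$. By Lemma 1, the total rate of incidents is at most
$$
2b+CL\rho^{\ell+1}\le CNL^{-12}.
$$
The set $\{2,\dots,N\}$ contains at least $N/(3L^3)$ disjoint intervals of $2m+1$ positions. Hence one of them, say $J=\{j_0-m,\dots,j_0+m\}$, has incident rate
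$$
f\le CL^{-9}. \tag{2}
$$

*Step 2: batches without incidents.* Group the customers who reach $J$ into consecutive batches of $n$. Call a batch *clean* if none of its members has an incident in $J$. All members of a clean batch complete every station in $J$.

For the $k$th member of a clean batch, let $T(k,j)$ be its completion time at station $j$, and let $S(k,j)$ be its service requirement there. For $j\in J$,
$$
T(k,j)\ge T(k,j-1)+S(k,j)/b .
$$
If $k\ge2$ and $j,j+\ell\in J$, then the absence of an incident at position $j$ gives
$$
T(k,j-1)\ge T(k-1,j+\ell).
$$

Associate the lattice point $(k,s)$ with member $k$ and station $j_0+s-(k-1)\ell$. This station lies in $J$ for $1\le k\le n$ and $0\le s\le m$. Applying the two inequalities along a lattice path yields
$$
T(n,j_0)-T(1,j_0-1)\ge G/b, \tag{3}
$$
where $G$ is the variable of Lemma 2 formed from the requirements of the batch.

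The intervals $[T(1,j_0-1),T(n,j_0)]$ of different clean batches do not overlap. Otherwise the first member of the later batch would have an incident at $j_0$.

*Step 3: averaging.* We may sample the requirements of a customer for all stations in $J$ at the moment it reaches $J$. This defines independent copies $G_1,G_2,\dots$ of $G$ for all batches, clean or not.

Let $t_q$ be the time at which the last member of batch $q$ reaches $J$. Then $t_q/q\to n/\varphi$ almost surely, where $\varphi=\varphi_{j_0-m-1}\ge g$. The line holds boundedly many customers. Hence, as $q\to\infty$, all but at most $(f+o(1))t_q$ of the first $q$ batches are clean and have left $J$ by time $t_q$. From (3) and the Cauchy–Schwarz inequality,
$$
b\,t_q\ge\sum_{i=1}^qG_i-\Big((f+o(1))\,t_q\sum_{i=1}^qG_i^2\Big)^{1/2}.
$$
Since $G$ is at most the sum of all the weights, $\mathbb E[G^2]^{1/2}\le\sqrt2\,n(m+1)$. Dividing by $nq$ and letting $q\to\infty$, we obtain
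$$
\frac bg\ge\frac b\varphi\ge\frac{\mathbb E[G]}n-\sqrt2\,(m+1)\sqrt{\frac{fn}{\varphi}} .
$$
We have $m+1\le L^3$, $n\le L^2$, and $1/\varphi\le2L/b$. By (2), the last term is therefore bounded by a constant. Lemma 2 now gives $b/g\ge\ell+2\sqrt\ell-C$, and the result follows. ∎

### 3.2 Proposed Policy

We now assume (A1) and (A2). Slowing a customer protects the gap ahead of it but endangers the gaps behind it, so the policy compares the two effects. In this subsection, let
$$
w=\rho e^{-1/L},\qquad \ell=\lceil L+4\log_\rho L\rceil .
$$
For large $N$, we have $w\ge\sqrt\rho$ and $D\le\ell\le2L$. Hence
$$
w^\ell\ge e^{-2}NL^4. \tag{4}
$$

For customers $k<i$, define
$$
\omega_{ki}=\frac{w^{(i-k)\ell-(x_k-x_i)}}{(i-k)^2}.
$$
The crowding in front of customer $i$ and the crowding to its rear are measured by
$$
F_i=\sum_{k<i}\omega_{ki},\qquad R_i=\sum_{h>i}\omega_{ih}.
$$
Call position $j$ *clear* if, for every integer $r\ge1$, fewer than $r$ customers have positions in $(j,j+r\ell]$.

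Under policy $\pi_N$, station 1 works at rate $b$ when position 1 is clear, and idles otherwise. Customer $i$ is served at rate
$$
u_i=\begin{cases}
0&\text{if } i\ge2\text{ and }d_i\le D\ \text{(the customer is \emph{held})},\\
a&\text{if it is not held, } x_i\text{ is not clear, and }wF_i>R_i,\\
b&\text{otherwise.}
\end{cases}
$$

A station works only when the next $D$ positions are empty. Hence the policy is feasible by (A2). Moreover, starting from the empty line, no position ever contains two customers, so no buffer space is used and $K\le N$. The waiting customers are exactly the held ones. The empty state can be reached from every state, so the steady state is unique.

The next lemma shows that abandonments are rare under this policy.

**Lemma 4.** *Under $\pi_N$, we have $\mathbb E[W]\le CL^{-2}$.*

*Proof.* Let $V=\sum_{k<i}\omega_{ki}$, so that $V=\sum_iF_i=\sum_iR_i$. We bound the contribution of each type of transition to $\mathcal GV$.

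*Service completions.* A completion by customer $i$ multiplies each $\omega_{ki}$ by $w$ and each $\omega_{ih}$ by $1/w$. A departure also deletes terms. Thus the total contribution is at most
$$
(1-1/w)\sum_iu_i(wF_i-R_i).
$$
We claim that
$$
u_i(wF_i-R_i)\le awF_i-bR_i+b\sqrt{wF_iR_i}+2b+bR_i\mathbf 1\{i\text{ is held}\}. \tag{5}
$$
There are three cases.

- If $u_i=0$, then (5) is immediate.
- If $u_i=a$, then the left side equals $awF_i-bR_i+(b-a)R_i$. Here $R_i\le\sqrt{wF_iR_i}$ because $R_i<wF_i$.
- If $u_i=b$, then the left side equals $awF_i-bR_i+(b-a)wF_i$. Either $wF_i\le R_i$, so that $wF_i\le\sqrt{wF_iR_i}$, or $x_i$ is clear. In the latter case $x_{i-r}-x_i>r\ell$ for all $r<i$, so that $wF_i\le\sum_r r^{-2}\le2$.

This proves (5). To sum the square roots, note that
$$
\sum_{s=1}^{r-1}\frac1{s^2(r-s)^2}=\frac1{r^2}\sum_{s=1}^{r-1}\Big(\frac1s+\frac1{r-s}\Big)^2\le\frac7{r^2}.
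$$
The exponents of $w$ in $\omega_{ki}$ and $\omega_{ih}$ add up to the exponent in $\omega_{kh}$. Hence
$$
\sum_iF_iR_i=\sum_{k<i<h}\omega_{ki}\omega_{ih}\le7V,
\qquad\text{and so}\qquad
\sum_i\sqrt{F_iR_i}\le\sqrt{7NV}. \tag{6}
$$

*Abandonments.* Suppose that a held customer $i$ abandons. The terms involving $i$ disappear. After renumbering, each $\omega_{kh}$ with $k<i<h$ is multiplied by at most $4w^{-\ell}\le1/2$. The other terms are unchanged.

Since $d_i\le D$, we have $\omega_{i-1,h}\ge w^{\ell-D}\omega_{ih}/4$ for all $h>i$. Thus $V$ decreases by at least $w^{\ell-D}R_i/8$. By (4), $\theta w^{\ell-D}/8\ge b$ for large $N$. Abandonments therefore cancel the last term of (5).

*Releases.* A release occurs only when position 1 is clear. The new customer is then at least $r\ell$ positions behind its $r$th predecessor, so $V$ increases by at most $2$.

Combining these bounds gives
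$$
\mathcal GV\le-(1-1/w)(b-aw)V+b\sqrt{7wNV}+2bN+2b .
$$
We have $(1-1/w)(b-aw)\ge c/L$. Taking expectations and using Jensen's inequality yields
$$
\mathbb E[V]\le CL\big(\sqrt{N\,\mathbb E[V]}+N\big),
$$
and hence $\mathbb E[V]\le CNL^2$. Each held customer $i$ has $\omega_{i-1,i}\ge w^{\ell-D}$, so $W\le w^{D-\ell}V$. The result follows from (4). ∎

We next show that, apart from these abandonments, $\pi_N$ performs at least as well as a system in which the distance $\ell$ is enforced at no risk.

**Lemma 5.** *Under $\pi_N$, we have $g+\theta\,\mathbb E[W]\ge b/(1+\sqrt\ell)^2$.*

*Proof.* Place $P$ particles on a ring of $P\ell+Y\ge N$ sites, with successive particles at least $\ell$ sites apart. Give each site a Poisson clock of rate $b$. When the clock at its site rings, a particle advances one site, provided that the next particle is more than $\ell$ sites ahead.

The gaps in excess of $\ell$ form a cyclic network of $P$ identical exponential servers with $Y$ jobs. Its stationary distribution is uniform, so each server is busy with probability $Y/(Y+P-1)$. The long-run rate of jumps from any given site is therefore
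$$
\frac{bPY}{(Y+P-1)(P\ell+Y)}. \tag{7}
$$

Extend the ring periodically to $\mathbb Z$. Define heights $\hat H_j(t)$ by three rules: $\hat H_1(0)=0$, the difference $\hat H_{j-1}-\hat H_j$ indicates whether site $j$ is occupied, and $\hat H_j$ increases by one at each jump from site $j$.

Run the line, starting empty, with the clocks of sites $1,\dots,N$. When clock $j$ rings, a service in progress at station $j$ at rate $u$ is completed with probability $u/b$. For $j\ge1$, let
$$
H_j(t)=\#\{\text{departures and abandonments by time }t\}+\#\{\text{customers with position}>j\}.
$$
Each $H_j$ is nondecreasing in $t$, and it increases by one at each completion at station $j$.

We claim that $H_j\ge\hat H_j$ for all $j\ge1$ at all times. This holds at time zero. For $j>N$, we have $H_j=H_N$ and $\hat H_j\le\hat H_N$. It is therefore enough to consider a jump of $\hat H_j$, with $j\le N$, at a moment when $H_j=\hat H_j$.

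Just before this jump, the $r$th particle ahead of site $j$ is more than $r\ell$ sites away. Hence
$$
H_{j+r\ell}\ge\hat H_{j+r\ell}\ge\hat H_j-(r-1)=H_j-(r-1)\qquad\text{for all }r\ge1,
$$
which says that position $j$ is clear. If $j\ge2$, then also $H_{j-1}\ge\hat H_{j-1}=H_j+1$, so position $j$ is occupied. Since $\ell\ge D$, a customer at a clear position is not held. Station $j$ is therefore working at rate $b$, and $H_j$ jumps as well. This proves the claim.

Now $H_N(t)/t\to g+\theta\,\mathbb E[W]$, so this quantity is at least (7). Letting $P\to\infty$ with $Y/P\to\sqrt\ell$ completes the proof. ∎

We can now state the main result of the paper.

**Theorem 6.** *Fix $0<a<b$, $D\ge1$, and $\theta>0$, and assume (A1) and (A2). Let $L=\ln N/\ln(b/a)$. As $N\to\infty$, uniformly in the buffer sizes,*
$$
\frac1{g_N^*}=\frac{L+2\sqrt L+O(\ln L)}{b}.
$$
*The throughput of $\pi_N$ satisfies the same expansion. In particular, $g_N^*\sim b\ln(b/a)/\ln N$, and in Example 1, $g_N^*\sim\gamma\mu\ln\gamma/\ln N$.*

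*Proof.* By Lemmas 4 and 5, the throughput of $\pi_N$ satisfies $g\ge b(1+\sqrt\ell)^{-2}(1-C/L)$. Hence
$$
b/g_N^*\le b/g\le\ell+2\sqrt\ell+C\le L+2\sqrt L+C\ln L .
$$
Proposition 3 gives the matching lower bound. ∎

**Remark 1.** If $\nu=\mu$ in Example 2, then the servers are generalists. With unlimited teams, Theorem 1 of [4] gives optimal throughput $\gamma\mu$ for every $N$. Theorem 6 shows that any fixed limit $k\ge2$ on the team size makes the optimal throughput vanish like $1/\ln N$.

## 4 Systems without Synergy

In this section the feasible rate vectors are exactly those in $\{0,\mu\}^N$. This describes specialists with $\gamma=1$, and also specialists who never collaborate. We rescale time so that $\mu=1$ until the statement of Theorem 9. Let
$$
p_k=\binom{2k}k4^{-k},
$$
which is decreasing in $k$ and satisfies $p_k\sim1/\sqrt{\pi k}$.

Give each site $j\ge1$ an independent Poisson clock of rate one. A service in progress at station $j$ ends when clock $j$ rings. The *path from $(j,t)$* starts at site $j$ at time $t$ and advances one site at each later ring of the clock at its current site. Paths that meet stay together. For $j\le n$, let $e_n(j,t)$ be the time at which this path leaves site $n$, and put $e_n(n+1,t)=t$.

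The following lemma collects two consequences of classical fluctuation theory. Its proof is in the Appendix.

**Lemma 7.**

*(i) For $j\le n$, the event $\{e_n(j,t)\ne e_n(j+1,t)\}$ is independent of the history up to time $t$ and has probability $p_{n-j}$.*

*(ii) If $n\ge3$ and $T$ is exponential with rate $\lambda$ and independent of the clocks, then*
$$
\mathbb P\big(e_n(2,t)\ne e_n(2,t+T)\big)\ge\frac{p_n}{(1+\lambda)(\lambda+p_n)}.
$$

The next proposition bounds what can be gained by letting customers wait.

**Proposition 8.** *For every stationary policy and all $1\le m\le n\le N$,*
$$
\varphi_n\le p_{n-m}+\frac1\theta\sum_{j=m+1}^n(\varphi_{j-1}-\varphi_j)\,p_{n-j}. \tag{8}
$$

*Proof.* Call site $j$ *tracked* if $j=m$, or if $m<j\le n$ and position $j$ is occupied. Let $\mathcal E(t)$ be the set consisting of the completion times at station $n$ in $[0,t]$, together with the times $e_n(j,t)$ for all tracked sites $j$.

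The set $\mathcal E$ can gain an element only when the clock of a tracked site rings. Suppose that the clock of a tracked site $j$ rings at time $t$. The time $e_n(j+1,t)$ was already in $\mathcal E$, because it is the exit time of the path that was at site $j$ just before the ring. Thus the only possible new element is $e_n(j,t)$. It can be new only if site $j$ remains tracked and $e_n(j,t)\ne e_n(j+1,t)$.

For $j>m$, site $j$ remains tracked only if $W_j>0$ just before the ring. By Lemma 7(i), the set $\mathcal E$ therefore gains elements at a mean rate of at most
$$
p_{n-m}+\sum_{j=m+1}^n\mathbb E[W_j]\,p_{n-j}.
$$
Since $\mathcal E(t)$ contains every completion time at station $n$ up to time $t$, the result follows from (1). ∎

**Theorem 9.** *Fix $\mu,\theta>0$, and suppose that the set of feasible rate vectors is $\{0,\mu\}^N$. As $N\to\infty$, uniformly in the buffer sizes,*
$$
g_N^*\sim\frac{\mu}{\sqrt{\pi N}} .
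$$

*Proof.* We again take $\mu=1$.

*Upper bound.* Let $k\ge1$ and $m+k\le s\le N$. Average (8) over $n=s-k+1,\dots,s$. Since $\varphi_n\ge\varphi_s$ and $p_i$ is decreasing,
$$
\varphi_s\le p_{s-k-m}+\frac{\varphi_m}{\theta k}\sum_{i=0}^{k-1}p_i\le p_{s-k-m}+\frac{C\varphi_m}{\sqrt k}. \tag{9}
$$
Taking $m=1$ and $k=\lfloor s/2\rfloor$ shows that $\varphi_s\le C/\sqrt s$ for $2\le s\le N$. We now apply (9) again, with $s=N$ and $m=k=\lfloor N^{3/4}\rfloor$. This gives
$$
\varphi_N\le p_{N-2k}+\frac Ck=\frac{1+o(1)}{\sqrt{\pi N}} .
$$

*Lower bound.* Let $\lambda=N^{-1/4}$, and start with an empty line. Serve a customer in the line exactly when the next position is empty. When position 2 is empty, operate station 1 with probability $\lambda$ at each step of the uniformized chain. Equivalently, release *attempts* form a Poisson process of rate $\lambda$, and an attempt succeeds if position 2 is empty.

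Fix $\varepsilon>0$ and let $n=N+\lceil\varepsilon N\rceil$. Let $\mathcal F(t)$ be the set consisting of the times $e_n(j,t)$ for occupied positions $j\ge2$, together with the times $e_n(N+1,s)$ for departure times $s\le t$. Its size exceeds the number of departures by at most $N$. We have the following three facts.

- Just after an attempt at time $s$, position 2 is occupied, so $e_n(2,s)\in\mathcal F(s)$.
- A clock ring removes nothing from $\mathcal F$. Indeed, after a ring at an occupied position $j$, either position $j+1$ is occupied or a departure has just occurred.
- An abandonment at position $j$ occurs only when position $j+1$ is occupied. By Lemma 7(i), it removes an element of $\mathcal F$ with probability at most $p_{n-j}\le p_{n-N}$, and it never removes more than one.

The function $s\mapsto e_n(2,s)$ is nondecreasing. Hence an attempt produces a value not produced by any earlier attempt whenever its value differs from that of the preceding attempt. Abandonments occur at a long-run rate of at most $\lambda$. Lemma 7(ii) therefore gives
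$$
g\ge\frac{\lambda p_n}{(1+\lambda)(\lambda+p_n)}-\lambda p_{n-N}=\frac{1+o(1)}{\sqrt{\pi(1+\varepsilon)N}} .
$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

Theorems 6 and 9 establish the last two rows of the table in Section 1. For the first row, a single team completes tasks at rate at most $\gamma\mu$ and each departure requires $N$ tasks. The expedite policy attains the resulting bound $\gamma\mu/N$.

## 5 Task Dependent Synergy

We return to $N$ specialists, but now specialist $j$ works at rate $\mu_j$ alone and at rate $\gamma_j\mu_j$ with help. The stations need not have any speed in common, so (A2) may fail. The next theorem shows that the order of the optimal throughput is unchanged.

**Theorem 10.** *Fix $\theta>0$. Suppose that all $\mu_j$ lie in a fixed compact subset of $(0,\infty)$ and all $\gamma_j$ lie in a fixed compact subset of $(1,\infty)$. Then, for large $N$,*
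$$
\frac c{\ln N}\le g_N^*\le\frac C{\ln N}.
$$

*Proof.* The upper bound follows from Proposition 3, which uses only (A1).

For the lower bound, we make each customer follow a timetable. Let
$$
\tau_j=\frac12\Big(\frac1{\mu_j}+\frac1{\gamma_j\mu_j}\Big),\qquad\sigma_j=\tau_1+\dots+\tau_j .
$$
Consider first a customer who is alone in the line. Let $Z_j$ be the time it takes to complete the first $j$ stations, minus $\sigma_j$, with $Z_0=0$. Provide a helper at station $j$ exactly when $Z_{j-1}>0$.

For some constant $\delta>0$, the increment $Z_j-Z_{j-1}$ has conditional mean at most $-\delta$ when $Z_{j-1}>0$, and at least $\delta$ otherwise. The increments have uniformly exponential tails. By Taylor expansion, there are constants $\eta>0$ and $\beta<1$ such that, for either sign,
$$
\mathbb E[e^{\pm\eta Z_j}]\le\beta\,\mathbb E[e^{\pm\eta Z_{j-1}}]+C .
$$
Hence $\mathbb E[e^{\eta|Z_j|}]\le C$ for all $j$.

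Let $\Delta=12\eta^{-1}\ln N$. Start $N$ independent copies of this trajectory at times $0,\Delta,\dots,(N-1)\Delta$. With probability at least $1-CN^2e^{-\eta\Delta/4}\ge1/2$, all copies satisfy $|Z_j|\le\Delta/4$ for all $j$. For large $N$, we have $\Delta>6\max_j\tau_j$. On the event above, each customer therefore completes station $\min(j+2,N)$ before its successor reaches station $j$. The customers then stay more than two stations apart, so helpers are available, and all of them depart by time $N\Delta+\sigma_N$.

The policy follows these trajectories until time $N\Delta+\sigma_N$, stopping earlier if two customers come within two stations of each other. It then idles until the line is empty, and repeats. A cycle has mean length at most $N\Delta+\sigma_N+N/\theta\le CN\ln N$, and it produces at least $N/2$ departures on average. The renewal-reward theorem gives the lower bound. ∎

## 6 Conclusion

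We considered long Markovian lines with specialist servers and impatient customers. With identical stations and no synergy, the optimal throughput has the same asymptotics as in a line where waiting customers are lost at once. Any fixed synergy raises it from order $N^{-1/2}$ to order $1/\ln N$. We found the first two terms of the minimal time between departures, and a policy that attains them without using the buffers.

These results are asymptotic, with $\gamma$ and $\theta$ fixed, and they do not identify the exactly optimal policy for a given $N$. For task-dependent synergy, we determined the order of the optimal throughput but not its constant.

## Appendix

*Proof of Lemma 2.* We use two published identities.

First, by Proposition 1.4 of [9], $G$ has the law of the largest eigenvalue of $XX^*$. Here $X$ is an $n\times(m+1)$ matrix of independent standard complex Gaussian entries, normalized so that $\mathbb E|X_{ij}|^2=1$.

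Second, by the bidiagonal Laguerre model of [6], the singular values of $X$ have the same joint law as those of an $n\times n$ bidiagonal matrix $M$ with independent nonnegative entries. The squares $M_{ii}^2$ and $M_{i+1,i}^2$ have gamma distributions with scale one and shapes $m+2-i$ and $n-i$, respectively.

Let $v$ be the unit vector whose first $\ell$ entries equal $\ell^{-1/2}$ and whose other entries are zero. Then
$$
\|M\|\ge v^{\mathsf T}Mv=\frac1\ell\Big(\sum_{i=1}^{\ell}M_{ii}+\sum_{i=1}^{\ell-1}M_{i+1,i}\Big).
$$
If $\xi$ has a gamma distribution with scale one and shape $s\ge1$, then Hölder's inequality gives
$$
\mathbb E[\sqrt\xi]\ge\frac{\mathbb E[\xi]^{3/2}}{\mathbb E[\xi^2]^{1/2}}=\frac s{\sqrt{s+1}}\ge\sqrt{s-1}.
$$
Since $m+1-\ell\ge n(\ell-1)$ and $n-\ell=n(1-1/\ell)$, we obtain
$$
\mathbb E\|M\|\ge\sqrt{m+1-\ell}+(1-1/\ell)\sqrt{n-\ell}\ge\sqrt n\,\Big(\sqrt{\ell-1}+(1-1/\ell)^{3/2}\Big).
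$$
By Jensen's inequality,
$$
\mathbb E[G]/n\ge\ell-1+2\sqrt\ell\,(1-1/\ell)^2\ge\ell+2\sqrt\ell-4 . \qquad ∎
$$

*Proof of Lemma 7.* Let $(S_k)$ be a random walk whose steps are differences of two independent exponential variables of mean one. The step distribution is symmetric and continuous. By the Sparre Andersen theorem [7, Chapter XII],
$$
\mathbb P(S_1>0,\dots,S_k>0)=p_k . \tag{10}
$$
Until two paths meet, they use the clocks of different sites at any given time. Their holding times may therefore be taken to be independent exponential variables of mean one.

(i) The event depends only on rings after time $t$. It occurs exactly when, for $k=1,\dots,n-j$, the rear path reaches site $j+k$ after the front path has left it. The difference between these two times is a copy of $S_k$, so (10) gives the probability $p_{n-j}$.

(ii) With probability $1/(1+\lambda)$, the first path leaves site 2 before the second path starts. Given this, the time $T'$ between these two events is exponential with rate $\lambda$. The paths then exit at different times exactly when $T'+S_k>0$ for $1\le k\le n-2$, where the walk is independent of $T'$.

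By the memoryless property, the successive descending ladder heights of the walk are independent exponential variables of mean one, and they are independent of the ladder epochs. Given $T'$, the walk therefore first falls below $-T'$ at ladder epoch number $1+Q$, where $Q$ is Poisson with mean $T'$. By (10), each interval between ladder epochs exceeds $n$ with probability $p_n$, independently of the others. Hence the walk stays above $-T'$ for $n$ steps with probability at least
$$
1-\mathbb E\big[(1-p_n)^{1+Q}\big]\ge1-\mathbb E\big[e^{-p_nT'}\big]=\frac{p_n}{\lambda+p_n}.
$$
Multiplying by $1/(1+\lambda)$ completes the proof. ∎
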